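\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\title{Marginal Value of History in Social Learning:\\ Limits to Pricing under an Unknown Information Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SS} show that, in the binary social learning model with a uniform prior, a monopolist who sells the record of past actions can charge each buyer his full value of history. This requires her to know the buyers' information structure. We ask how much revenue she must lose without that knowledge, when her prices respond to past purchases but not to the content of the record. The answer turns on the \emph{marginal} value of history. With at most $K$ signals, the $n$-th recorded action adds at most $C_K/n$. With enough signals, the marginal value can be raised and lowered on any prescribed finite schedule, and earlier values give no warning of the next rise.

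As the discount factor $\delta$ tends to one, the seller's minimax regret over all finite information structures is of exact order $(1-\delta)^{1/2}$. For a fixed bound $K\ge6$ on the number of signals, it is of order $(1-\delta)^{2/3}$ up to a logarithmic factor. Over the mixtures of full and no information, which maximize the value of history, it is only $O((1-\delta)\log\frac1{1-\delta})$.
\end{abstract}

\section{Introduction}
A platform that records its customers' decisions can sell the record to later customers. Each sale lengthens the record and makes it more useful, so the right price moves over time. How it moves depends on what customers learn from their own research, which the platform rarely observes. The platform can experiment with prices, but a refusal costs it both a payment and a new entry in the record.

\citet{SS} model this market within the sequential learning framework of \citet{Ban}, \citet{BHW} and \citet{SmS}, with two equally likely states and two actions. They call the gain of the $n$-th agent from seeing his predecessors' actions his \emph{value of history}. They prove that mixtures of full and no information maximize this value, which gives bounds that an observer can use without knowing the information structure. They also show that a monopolist extracts the entire value of history by dynamic pricing. Her prices, unlike their bounds, depend on the information structure.

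We therefore ask: \emph{How close to full extraction can a seller come if she does not know the information structure?} We keep their market unchanged, let prices depend on all past prices and purchase decisions, and measure regret by the worst-case shortfall in discounted average revenue. Theorem~\ref{thm:lower} and Propositions~\ref{prop:all}--\ref{prop:mix} give the following orders as $\delta\to1$.
\begin{center}
\begin{tabular}{ll}
\toprule
What the seller knows & Minimax regret\\
\midrule
Mixture of full and no information & at most $(1-\delta)\log\frac1{1-\delta}$\\[2pt]
At most $K$ signals, $K\ge6$ fixed & $(1-\delta)^{2/3}$, up to a factor $\log^{1/3}\frac1{1-\delta}$\\[2pt]
Finitely many signals & $(1-\delta)^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

The last row is the limit to which the extraction result can be freed from knowledge of the information structure. Its upper bound uses only the fact that a longer record is worth more. Thus, in the worst case, everything else the seller knows about Bayesian equilibrium with i.i.d.\ signals improves her regret by at most a constant factor. Comparing the rows also shows that the reduction to mixtures, which solves the design problems of \citet{SS}, does not extend to this problem. Six signals already change the exponent.

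These bounds rest on two results about social learning itself. First, with at most $K$ signals, the $n$-th recorded action adds at most $C_K/n$ to the value of history, uniformly over the signal probabilities (Theorem~\ref{thm:speed}). Hence the value cannot jump at a late date. Second, with $M+5$ signals, the marginal value can be raised during any $M$ prescribed spells, and the values before a spell are exactly independent of when it begins (Theorem~\ref{thm:shape}). In particular, returns to history can alternate between increasing and decreasing any number of times. The seller can find a rise only by risking refusals, and this gives the lower bounds.

\subsection{Related Literature}
The closest paper is \citet{SS}, whose model, equilibrium selection and market we adopt. Their companion paper \citep{SSb} shows that a more informative signal can hurt later agents, because it changes what actions reveal. \citet{LSB} find that cascade outcomes vary non-monotonically with observation noise. Our construction exploits a sensitivity of this kind repeatedly and at chosen dates. \citet{HMT} and \citet{RV} study the speed of learning for a fixed signal distribution, and the former bound the number of action switches by analyzing runs of equal actions. We also use runs, but we need a bound at each date that is uniform over information structures. Nonconcavity in the value of information for one decision maker goes back to \citet{RS}.

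Our criterion follows the literature on minimax regret pricing \citep{BS}. \citet{KL} show that a fixed unknown valuation costs $\Theta(\log\log T)$ over $T$ periods. \citet{PSTW} let an adversary move the valuation by $\epsilon$ per period and obtain an average loss of order $\sqrt\epsilon$, up to logarithms. Proposition~\ref{prop:all} is a simple monotone version of their upper bound, and our lower bound has the same trade-off between refusals and underpricing as theirs. Their hard instances, however, are freely chosen sequences that move up and down. Here the whole sequence must arise in equilibrium from one information structure, and the work lies in showing what such sequences can and cannot do. Proposition~\ref{prop:K} combines Theorem~\ref{thm:speed} with standard tools: halving \citep{Lit}, random tests under one-sided feedback \citep{HLL,PSTW}, and counting sign patterns \citep{GJ}.

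Among papers on data markets, \citet{CHK} learn the distribution of buyer types when the value curves are known. \citet{KoL} study a paid record whose buyers see their signals before paying, also with fees that do not depend on its content. \citet{KS} study the sale of direct information to buyers who observe past actions for free. In our problem the unknown object is the equilibrium value curve.

\section{Model}\label{sec:model}
The state $\omega\in\{L,H\}$ is uniformly distributed. Agents $n=1,2,\dots$ choose actions $a_n\in\{0,1\}$ in turn. Action $0$ pays $0$. Action $1$ pays $1/2$ in state $H$ and $-1/2$ in state $L$. Agent $n$ sees the history $(a_1,\dots,a_{n-1})$ and a private signal. Given the state, signals are i.i.d.\ draws from an information structure $\pi:\{L,H\}\to\Delta(S)$ with $S$ finite. Let $\Pi_K$ be the set of information structures with at most $K$ signals, and let $\Pi_\infty=\bigcup_K\Pi_K$.

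Write $\Prob_\omega$ for probability conditional on $\omega$. The \emph{public odds} at a history are the ratio of its probabilities under $\Prob_H$ and $\Prob_L$. In equilibrium, an agent with signal $s$ takes action $1$ if the public odds times the likelihood ratio $\pi(s|H)/\pi(s|L)$ exceed one, and action $0$ if this product is below one. His expected payoff is
\[
V_n=\tfrac14\big[\Prob_H(a_n=1)-\Prob_L(a_n=1)\big].
\]
As in \citet{SS}, we select an equilibrium that maximizes $(V_1,V_2,\dots)$ lexicographically. The selection plays no role in our lower bounds.

\section{Marginal Value of History}\label{sec:marginal}
\begin{definition}
The \emph{value of history} for agent $n$ is $\V_n(\pi)=V_n-V_1$. The \emph{marginal value} of the $n$-th action is $\Delta_n(\pi)=\V_{n+1}(\pi)-\V_n(\pi)$.
\end{definition}

An agent can copy his predecessor, so $0=\V_1\le\V_2\le\dots\le1/4$. Say that agent $n+1$ \emph{switches} if $a_{n+1}\ne a_n$. Only switches contribute to the marginal value:
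\begin{equation}\label{eq:switch}
4\Delta_n=(\Prob_H-\Prob_L)(a_n=0,\,a_{n+1}=1)+(\Prob_L-\Prob_H)(a_n=1,\,a_{n+1}=0).
\end{equation}

Let $\Pi_{\rm mix}\subset\Pi_3$ consist of the structures that are uninformative with some probability $\varepsilon\in[0,1]$ and otherwise reveal the state. For these,
\begin{equation}\label{eq:mix}
\V_n=\tfrac14(\varepsilon-\varepsilon^n)
\end{equation}
\citep[proof of Proposition 1]{SS}. Taking $\varepsilon=n/(n+1)$ gives $\Delta_n\ge1/(4e(n+1))$. No fixed number of signals improves on this order.

\begin{theorem}\label{thm:speed}
For every $K$ there is a constant $C_K$ such that $\Delta_n(\pi)\le C_K/n$ for all $\pi\in\Pi_K$ and all $n\ge1$.
\end{theorem}

The proof, given in the Appendix, first bounds the expected total number of switches. It then shows that switches cannot concentrate at one late date. The reason is that the probability of a switch takes boundedly many values and can increase only after an earlier switch.

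Under a mixture, the marginal value decays geometrically. The next result shows how irregular it can be in general. A \emph{schedule of length $N$} is a list $I$ of $M\ge0$ integer intervals $[u_i,v_i)$, called \emph{spells}, with
\[
0=v_0\le u_1<v_1\le u_2<\dots\le u_M<v_M\le N .
\]
We write $j\in I$ if $j$ lies in a spell. Put $\beta=31/40$, $\gamma_0=189/4096$, and $\gamma_k=\gamma_0(1-\beta)\beta^{k-1}$ for $k\ge1$, so that $\sum_{k\ge0}\gamma_k=2\gamma_0$. The constants in $O(\cdot)$ are absolute, and those in $O_K(\cdot)$ depend only on $K$.

\begin{theorem}\label{thm:shape}
There is $\kappa_0\in(0,1/50)$ with the following property. Let $0<\kappa\le\kappa_0$, $N\ge2$ and $\lambda=\kappa/N$. To every schedule $I$ of length $N$ with $M$ spells one can assign $\pi_I\in\Pi_{M+5}$ such that the equilibrium play of agents $1,\dots,N$ is unique, $\V_2(\pi_I)\ge1/50$, and the following hold.
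\begin{enumerate}
\item For $1\le n<N$,
\[
\Delta_n(\pi_I)=\bar\Delta_n+\lambda\sum_{j\in I,\ j\le n-4}\gamma_{n-4-j}+O(\kappa\lambda),
\]
where $\bar\Delta_n=\frac{99}{128}\lambda+O(\beta^n)$ does not depend on $I$.
\item Let $M\ge1$ and let $I^-$ be $I$ without its last spell. Then $\V_n(\pi_I)=\V_n(\pi_{I^-})$ for $n\le\min\{u_M+2,N\}$.
\item If in addition $v_M-v_{M-1}\ge3(u_M-v_{M-1}+1)$, then
\[
\V_n(\pi_I)-\V_n(\pi_{I^-})\ge\frac{\lambda}{25}\max\{n-u_M-4,\,0\}\qquad\text{for all }n\le v_M .
\]
\end{enumerate}
\end{theorem}

The construction works as follows. A herd on action $0$ is broken only by a rare signal, so the public odds drift slowly and serve as a clock. When the herd breaks, the next agent may switch back to $0$. The odds then land very near a threshold. Above it, ordinary signals affect actions again and society learns more. Below it, they do not. Which side is reached depends on which signals cause the switch back. For each spell we create one signal that joins this set when the clock reaches $u_i$, and we choose its probability so that its effect lasts until $v_i$. Before $u_i$ it always induces the same action as another signal, so it leaves no trace in payoffs.

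The exactness of parts 2 and 3 matters. If the value dipped before rising, however slightly, a seller charging the old value would be alerted by a single refusal.

\begin{corollary}\label{cor:shape}
Let $f:[0,1]\to\mathbb R$ have all its difference quotients in $[0.78,0.86]$, and let $\epsilon>0$. There are $\kappa>0$ and $K$ such that, for every large $N$, some $\pi\in\Pi_K$ satisfies
\[
\left|\frac{\V_N(\pi)-\V_n(\pi)}{\kappa}-\big(f(1)-f(n/N)\big)\right|\le\epsilon\qquad\text{for }\epsilon N\le n\le N .
\]
\end{corollary}
\begin{proof}
Cut $[0,N)$ into $M$ nearly equal blocks, and let $s_i$ be the average slope of $f$ on the $i$-th rescaled block. Let spell $i$ cover, up to rounding, the fraction $(s_i-\frac{99}{128})/(2\gamma_0)\in(0,1)$ of that block. Summing part 1 of Theorem~\ref{thm:shape} gives
\begin{align*}
\V_N-\V_n&=\tfrac{99}{128}\lambda(N-n)+2\gamma_0\lambda\,\#\{j\in I:j\ge n\}+O(\kappa^2+\lambda+\beta^n)\\
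&=\kappa\big(f(1)-f(n/N)\big)+O(\kappa^2+\kappa/M+\kappa M/N+\beta^n).
\end{align*}
Take $\kappa$ and $1/M$ small, and then $N$ large.
\end{proof}

Thus, up to scale and a linear trend, the value of history can approximate any Lipschitz curve.

\section{Application: Pricing History without Knowing the Information Structure}\label{sec:market}
\subsection{Set-Up}
In period $t$ the seller posts a price $p_t\ge0$. A new buyer decides whether to buy the record, then sees his signal and acts. Only purchasers' actions are recorded. The buyer knows $\pi$ and his \emph{position} $n_t$, which is one plus the number of earlier sales. As in \citet{SS}, he buys if and only if $p_t\le\V_{n_t}(\pi)$. A seller who knows $\pi$ therefore earns the social value of history,
\[
\V(\pi)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\V_t(\pi),\qquad\delta\in(0,1).
\]

Our seller knows only that $\pi$ lies in a set $\Pi$. A \emph{pricing rule} chooses $p_t$, possibly at random, as a function of earlier prices and purchase decisions. Prices then carry no information about the state, so the purchase rule above remains optimal. Pricing on the content of the record would create a signaling problem, which we do not study.

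\begin{definition}
The \emph{minimax regret} over $\Pi$ is
\[
\Reg_\delta(\Pi)=\inf_{\text{pricing rules}}\ \sup_{\pi\in\Pi}\Big\{\V(\pi)-(1-\delta)\,\E\sum_{t\ge1}\delta^{t-1}p_t\mathbf 1\{p_t\le\V_{n_t}(\pi)\}\Big\}.
\]
\end{definition}

It is convenient to work with $R_T=\sum_{t\le T}(\V_t-p_t\mathbf 1\{p_t\le\V_{n_t}\})$. Every summand is nonnegative because $n_t\le t$. If $y$ of the first $T$ offers are refused, then
\begin{equation}\label{eq:decomp}
R_T=\sum_{\text{sales }t\le T}(\V_{n_t}-p_t)+\sum_{n=T-y+1}^{T}\V_n .
\end{equation}
So a sale costs the amount by which it is underpriced, and any offer costs at most $1/4$. The expression in braces equals
\begin{equation}\label{eq:geom}
(1-\delta)\,\E R_{\mathbf T},\qquad\text{where $\mathbf T$ is independent and }\Prob(\mathbf T\ge t)=\delta^{t-1}.
\end{equation}
Note that $\E\mathbf T=1/(1-\delta)$ and $\E\mathbf T^2\le2/(1-\delta)^2$.

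\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $K\ge6$ and $\delta\in[35/36,1)$,
\[
\Reg_\delta(\Pi_K)\ge c\,\min\big\{K^{1/3}(1-\delta)^{2/3},\ (1-\delta)^{1/2}\big\}.
\]
In particular, $\Reg_\delta(\Pi_\infty)\ge c\,(1-\delta)^{1/2}$.
\end{theorem}

\begin{proof}
Fix integers $M,J\ge1$, and set $\tau=6MJ^2$, $N=3MJ\tau$ and $\kappa=\kappa_0$. Let $\theta_1,\dots,\theta_M$ be independent. Each equals $J$ with probability $1/2$ and is otherwise uniform on $\{0,\dots,J-1\}$. Apply Theorem~\ref{thm:shape} to the random schedule
\[
v_i=3iJ\tau,\qquad u_i=v_{i-1}+\theta_i\tau .
\]

Define the \emph{loss} at position $n\le N$ to be $\min\{1/50,\V_n-p\}$ if that position is reached and the first offer $p$ made there is accepted. Otherwise let it be $1/50$. Then $R_{2N}$ is at least the sum of these $N$ losses. Indeed, if at least $N$ of the first $2N$ offers are refused, the second sum in \eqref{eq:decomp} is at least $N\V_2\ge N/50$. If fewer are refused, a sale occurs at every position up to $N$, and each refusal contributes at least $1/50$.

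We bound the expected loss in block $i$, which consists of the positions $v_{i-1}<n\le v_i$. By part 2 of Theorem~\ref{thm:shape}, the values up to position $v_i$ depend only on $\theta_1,\dots,\theta_i$. Fix $\theta_1,\dots,\theta_{i-1}$ and the seller's randomization, and call the play under $\theta_i=J$ the \emph{reference run}. For $0\le\theta<J$, let \emph{window} $\theta$ be the set of positions
\[
v_{i-1}+\theta\tau+2+k,\qquad k=1,\dots,\tau .
\]
The windows are disjoint and lie in block $i$. If $\theta_i=\theta<J$, the condition in part 3 holds for spell $i$, since $3J\tau\ge3(\theta\tau+1)$. By parts 2 and 3, the values then agree with the reference values before window $\theta$, and exceed them by at least $\lambda\max\{k-2,0\}/25$ at its $k$-th position.

Call a window \emph{quiet} if, in the reference run, all its positions are reached and no offer at them is refused. If at least $J/2$ windows are not quiet, the reference run loses at least $J/100$ in the block. The expected loss is then at least $J/200$.

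Otherwise, with probability at least $1/4$, $\theta_i$ is the index of a quiet window. In that event the play coincides with the reference run before the window. It also coincides throughout the window, since an offer accepted at the reference value is accepted at a weakly higher value. The loss in the window is therefore at least
\[
\frac\lambda{25}\sum_{k=2}^\tau(k-2)=\frac{\lambda(\tau-1)(\tau-2)}{50}\ge\frac{\lambda\tau^2}{100}=\frac{\kappa J}{50},
\]
where we used $\tau\ge6$ and $\lambda\tau/25\le1/50$. In both cases the expected loss in the block is at least $\kappa J/200$. Hence every pricing rule has $\E R_{2N}\ge\kappa MJ/200$ under some $\pi\in\Pi_{M+5}$.

Now let $T=\lceil1/(1-\delta)\rceil\ge36$ and choose
\[
M=\min\{K-5,\lfloor\sqrt T/6\rfloor\},\qquad J=\big\lfloor(T/(36M^2))^{1/3}\big\rfloor\ge1 .
\]
Then $2N=36M^2J^3\le T$, $MJ\ge\frac12(MT/36)^{1/3}$, and $M\ge\min\{K/6,\sqrt T/12\}$. Since $\Prob(\mathbf T\ge T)\ge\delta^{1/(1-\delta)}\ge1/4$, the claim follows from \eqref{eq:geom}.
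\end{proof}

\subsection{Upper Bounds}
For unrestricted information structures, a simple rule matches Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:all}
$\Reg_\delta(\Pi_\infty)\le\frac32(1-\delta)^{1/2}$ for all $\delta\in(0,1)$.
\end{proposition}
\begin{proof}
Let $\tau=\lceil(1-\delta)^{-1/2}\rceil$. The seller keeps a safe price, initially $0$, and tries the safe price plus $1/(4\tau)$. If the trial is accepted, it becomes the safe price and she tries again. If it is refused, she posts the safe price for $\tau-1$ periods before the next trial. Safe prices are accepted because $\V_n$ is nondecreasing.

In $T$ periods, at most $\tau$ trials are accepted and at most $T/\tau+1$ are refused. A safe sale at position $n$, with the last refusal at position $n'$, is underpriced by at most $1/(4\tau)+\V_n-\V_{n'}$. The differences $\V_n-\V_{n'}$ sum to at most $(\tau-1)/4$. Thus \eqref{eq:decomp} gives $R_T\le T/(2\tau)+\tau/2$, and \eqref{eq:geom} completes the proof.
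\end{proof}

With a known bound on the number of signals, the seller can test less often.

\begin{proposition}\label{prop:K}
For every $K$ there is $C'_K$ such that, for all $\delta\in(0,1)$,
\[
\Reg_\delta(\Pi_K)\le C'_K(1-\delta)^{2/3}\Big(\log\frac2{1-\delta}\Big)^{1/3}.
\]
\end{proposition}
\begin{proof}
The seller charges $0$ at position $1$. For $N=2,4,8,\dots$, she treats the positions $N\le n<2N$ as a separate epoch. Lemma~\ref{lem:cover} in the Appendix provides a set of $N^{O_K(1)}$ nondecreasing candidate sequences, one of which, $f^*$, satisfies $|f^*_n-\V_n(\pi)|\le1/N$ throughout the epoch.

Let $\bar f_n$ be the lower median of the $n$-th terms of the surviving candidates. At position $n$, a \emph{regular offer} is $\max\{0,\bar f_n-1/N\}$ and a \emph{test} is $\bar f_n+2/N$. If a regular offer is refused, the seller deletes all candidates with $f_n\ge\bar f_n$. If a test is accepted, she deletes all those with $f_n\le\bar f_n$. Either event ends a \emph{phase}, removes at least half of the candidates, and retains $f^*$. So the epoch has at most $P=O_K(\log N)$ phases. The first offer of each phase is a test. Each later offer is a test with probability
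\[
\phi=\min\big\{1/2,\ (N^{-2}\log N)^{1/3}\big\},
\]
independently, and is regular otherwise.

Every regular offer makes a sale or ends a phase, so there are at most $N+P$ of them. The expected number of tests is thus at most $P+2\phi(N+P)$. Tests and refused regular offers together cost $O(P+\phi N)$ in expectation.

It remains to bound the underpricing of regular sales. Say that an offer \emph{lags} if $\V_n-\bar f_n\ge2/N$ when it is made. A lagging test is accepted and ends the phase. Hence, in a phase that contains a regular offer, the first offer does not lag. Within a phase $\bar f_n$ is nondecreasing in $n$, so by Theorem~\ref{thm:speed} the difference $\V_n-\bar f_n$ grows by at most $C_K/N$ from one offer to the next. The $j$-th lagging offer of the phase is therefore underpriced by at most $(3+jC_K)/N$. A regular offer that does not lag is underpriced by at most $3/N$.

Whether an offer lags is determined before its type is drawn. So a phase contains $j$ or more lagging regular offers with probability at most $(1-\phi)^j$. As $\sum_jj(1-\phi)^j\le\phi^{-2}$, the expected cost of the epoch is at most
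\[
O(P+\phi N)+3+\frac{PC_K}{N\phi^2}=O_K\big((N\log N)^{1/3}\big).
\]
Summing over the epochs with $N\le T$ gives $\E R_T=O_K((T\log 2T)^{1/3})$. The claim follows from \eqref{eq:geom} by the inequalities of H\"older and Jensen.
\end{proof}

Finally, the structures that maximize the value of history are easy to price.

\begin{proposition}\label{prop:mix}
$\Reg_\delta(\Pi_{\rm mix})\le(1-\delta)\log_2\frac2{1-\delta}$ for all $\delta\in(0,1)$.
\end{proposition}
\begin{proof}
Let $k=\lceil2\log_2\frac1{1-\delta}\rceil$. The seller first sells at price $0$. In each of the next $k$ periods she posts the median of \eqref{eq:mix}, with $\varepsilon$ uniform on the set consistent with past responses. For $n\ge2$, \eqref{eq:mix} is strictly concave in $\varepsilon$. So each response halves the measure of the consistent set, and either intersects it with an interval or removes an interval from it. At the end it consists of at most $k+1$ intervals, each of length at most $2^{-k}$.

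From then on she computes the infimum of \eqref{eq:mix} over each remaining interval and posts the largest of these numbers. A refusal rules out the interval that set the price, so there are at most $k$ further refusals. A sale at position $n$ is underpriced by at most $n2^{-k}/4$. Hence $R_T\le k/2+T^22^{-k}/4$, and $\E R_{\mathbf T}\le(k+1)/2\le\log_2\frac2{1-\delta}$.
\end{proof}

Theorem~\ref{thm:lower} and Propositions~\ref{prop:all} and~\ref{prop:K} determine the exponent of the minimax regret for $\Pi_\infty$ and for each fixed $K\ge6$. They also show that about $(1-\delta)^{-1/2}$ signals already make pricing as hard as it can be, up to a constant. We have not determined the exponent for $K\le5$, the exact dependence on $K$, or whether the logarithm in Proposition~\ref{prop:K} is needed.

\appendix
\section{Omitted Proofs}
A \emph{fixed tie rule} assigns to each signal an action that its recipient takes whenever he is indifferent. We first reduce the selected equilibrium to this form.

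\begin{lemma}\label{lem:ties}
For every $\pi\in\Pi_K$, the selected payoffs $(V_n)_{n\ge1}$ are the equilibrium payoffs of some structure in $\Pi_{2K}$ under a fixed tie rule.
\end{lemma}
\begin{proof}
For prior odds $x\in[0,\infty]$, let $\mathbf v(x)$ be the lexicographically largest sequence of equilibrium payoffs. It exists because the equilibrium set is compact in the product topology and each $V_n$ is continuous. An equilibrium consists of an optimal rule for the first agent and, after each action of positive probability, an equilibrium for the updated odds. Positive weighted sums preserve the lexicographic order. Hence $\mathbf v(x)$ is attained by some first rule $\sigma(x)$ followed by the continuation payoffs $\mathbf v(\cdot)$. By induction on the coordinate, the profile in which every agent uses $\sigma(x)$ at public odds $x$ attains $\mathbf v$.

A given signal makes its recipient indifferent at no more than one value of $x$. Split the signal into two copies with the same likelihood ratio, in the proportions with which $\sigma(x)$ mixes there, and assign one action to each copy.
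\end{proof}

Under a fixed tie rule, let $U(x)$ be the set of signals that induce action $1$ at public odds $x\in(0,\infty)$. It grows with $x$, and the likelihood ratios in $U(x)$ are at least as large as those outside it. After action $1$, the public odds are therefore at least $x$, and by optimality they are at least $1$. The case of action $0$ is symmetric. Consequently, \emph{along a run of equal actions, the set of signals that would cause a switch can only shrink}. Once the odds reach $0$ or $\infty$, there are no more switches.

\begin{lemma}\label{lem:count}
Let $\pi$ have $k$ signals, with $\pi(\cdot|H)\ne\pi(\cdot|L)$, and fix a tie rule. In either state, after any nonempty history of positive probability in that state, the expected number of future switches is at most $B=1+2\cdot8^{k+1}$.
\end{lemma}
\begin{proof}
We first argue without conditioning on the state. At a history with odds $x\in(0,\infty)$, some action has probability at least $1/2$. By symmetry, let it be action $1$. Then $\pi(U(x)|H)\ge1/2$, and after this action state $H$ has probability at least $1/2$.

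Follow the ensuing run of $1$'s. The set $D$ of signals that would end it takes at most $k$ nonempty values. Fix one with $\alpha=\pi(D|H)>0$, and put $\alpha'=\pi(D|L)$. We have $\alpha\le1/2$. While $D$ is in force, the public odds lie in $[1,\alpha'/\alpha]$. If $\alpha'=\alpha$, the odds would be $1$ and every likelihood ratio would be at least $1$, contradicting $\pi(\cdot|H)\ne\pi(\cdot|L)$. So $\alpha'>\alpha$. Each further action $1$ multiplies the odds by $(1-\alpha)/(1-\alpha')\ge e^{\alpha'-\alpha}$. Thus $D$ is in force for at most
\[
1+\frac{\log(\alpha'/\alpha)}{\alpha'-\alpha}\le1+\frac1\alpha
\]
periods. In state $H$, the run survives them with probability at least $(1-\alpha)^{1+1/\alpha}\ge1/8$.

Hence, after any history, with probability at least $p=8^{-k}/4$ there is at most one more switch. Applying this after every second switch shows that $2j$ more switches occur with probability at most $(1-p)^j$. Their expected number is at most $2/p=8^{k+1}$.

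Now condition on $\omega$. At most one switch is needed for the latest action to be the correct one for $\omega$. At such a history $\omega$ has probability at least $1/2$, so conditioning on it at most doubles the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
If $\pi$ is uninformative, all values are zero. Otherwise, by Lemma~\ref{lem:ties}, we may assume a fixed tie rule and $k\le2K$ signals. Fix $\omega$ and let
\[
\zeta_n=\Prob_\omega(a_{n+1}\ne a_n\mid a_1,\dots,a_n).
\]
This has the form $\pi(D|\omega)$ with $D\subset S$, so its values lie in a list $0=f_0<f_1<\dots<f_d$ with $d\le2^k$. If agent $n+1$ does not switch, then $\zeta_{n+1}\le\zeta_n$. Define
\[
s_j(n)=\Prob_\omega(\zeta_n\le f_j,\ a_{n+1}\ne a_n).
\]
We show by induction that $s_j(n)\le A_j/n$, where $A_j$ depends only on $j$ and $k$. We may take $A_0=0$.

Let $j\ge1$. By Lemma~\ref{lem:count}, after any history the expected number of present and future dates with $\zeta\ge f_j$ is at most $B/f_j$. By Markov's inequality, $\zeta\ge f_j$ persists for $\lceil2B/f_j\rceil\le3B/f_j$ dates with probability at most $1/2$. By iteration, it persists for $t$ dates with probability at most $2^{1-tf_j/(3B)}$. Put $w(t)=f_j2^{1-tf_j/(3B)}$. Then
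\[
w(t)\le4B/t\qquad\text{and}\qquad\sum_{t\ge1}w(t)\le9B .
\]

If $\zeta_n=f_j$, then either $\zeta_t\ge f_j$ for all $t\le n$, or there is a last $t<n$ with $\zeta_t\le f_{j-1}$. In the second case agent $t+1$ switched. Therefore
\[
s_j(n)\le s_{j-1}(n)+w(n)+\sum_{t=1}^{n-1}s_{j-1}(t)\,w(n-t).
\]
The terms with $t\ge n/2$ sum to at most $18BA_{j-1}/n$. Those with $t<n/2$ sum to at most $8B^2/n$, because $\sum_ts_{j-1}(t)\le B$. So we may take $A_j=(1+18B)A_{j-1}+4B+8B^2$.

Thus agent $n+1$ switches with probability $O_K(1/n)$ in each state, and the theorem follows from \eqref{eq:switch}.
\end{proof}

\begin{lemma}\label{lem:cover}
For $N\ge2$ there is a set of $N^{O_K(1)}$ nondecreasing sequences such that, for each $\pi\in\Pi_K$, one of them is within $1/N$ of $\V_n(\pi)$ for all $n<2N$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ties}, it suffices to cover structures with $k\le2K$ signals and a fixed tie rule. Fix $k$, the tie rule, and the set of pairs $(s,\omega)$ with $\pi(s|\omega)=0$. There are $O_K(1)$ such choices.

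For $A\subset S$, let $\Lambda(A)=\pi(A|H)/\pi(A|L)$. Each action reveals that a signal lay in some set $A$. So the posterior odds of an agent $n<2N$ have the form $\prod_A\Lambda(A)^{n_A}$ with integers $0\le n_A<2N$. If a factor is $0$ or $\infty$, he knows the state. Otherwise his action is determined by the tie rule and the sign of $\sum_An_A\log\Lambda(A)$. These are at most $e=(2N)^d$ linear forms in the $d\le2^k$ finite numbers $\log\Lambda(A)$. By the standard count of the faces of a hyperplane arrangement, they have at most $\sum_{i\le d}2^i\binom ei\le(2e+1)^d$ sign vectors.

Group structures by their sign vector and by the cell of a grid of mesh $1/(kN^2)$ that contains $(\pi(s|\omega))_{s,\omega}$. There are $N^{O_K(1)}$ groups. Within a group, induction on $n<2N$ shows that the map from possible signal profiles to actions is the same. In each state, the laws of these profiles differ by at most $1/N$ in total variation. Hence the payoffs $V_n$ differ by at most $1/(2N)$, and the values $\V_n$ by at most $1/N$. Take one value sequence from each group.
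\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Throughout, $\kappa_0$ is a sufficiently small absolute constant.

\medskip\noindent\emph{Step 1: the information structure.} Start from the following five signals.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
 & z & b & m & g & r\\\hline
\pi(\cdot|H) & 0 & \frac7{40} & \frac3{40} & \frac34-15\lambda & 15\lambda\\
\pi(\cdot|L) & \frac9{40} & \frac{12}{40} & \frac4{40} & \frac38-4\lambda & 4\lambda\\
\text{likelihood ratio} & 0 & \frac7{12} & \frac34 & G & \frac{15}4
\end{array}
\]
Let $q=(1-15\lambda)/(1-4\lambda)$, the likelihood ratio of not receiving $r$. Then $q^j=1+O(\kappa)$ for $|j|\le N$. Cross-multiplying shows that, since $\lambda<1/48$,
\begin{equation}\label{eq:G}
2q<G<2 .
\end{equation}
Put $\rho_0=1/3$ and $Q_0=21/40$, and for $i=1,\dots,M$ define
\[
\rho_i=\tfrac13q^{-v_i},\qquad \ell_i=\tfrac23q^{1/2-u_i},\qquad c_i=Q_{i-1}\frac{\rho_i-\rho_{i-1}}{\ell_i-\rho_i},\qquad Q_i=Q_{i-1}+c_i .
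\]
We obtain $\pi_I$ by splitting off from $m$ new signals $m_1,\dots,m_M$, where $m_i$ has probability $\ell_ic_i$ in state $H$ and $c_i$ in state $L$. We keep the name $m$ for the remainder.

We have $\ell_i-\rho_i\in[1/4,2/5]$. So $c_i>0$ and $Q_M\le Q_0e^{4(\rho_M-\rho_0)}=Q_0+O(\kappa)$. The remainder $m$ therefore has positive probabilities and likelihood ratio $3/4+O(\kappa)$. By induction, the set
\[
P_i=\{z,b,m_1,\dots,m_i\}
\]
has probability $\rho_iQ_i$ in state $H$ and $Q_i$ in state $L$.

\medskip\noindent\emph{Step 2: equilibrium play.} Let $i(j)=\#\{i:u_i\le j\}$. Every history of length at most $N$ that has positive probability belongs to one of the following classes. The empty history is in $\mathsf X_0$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c|c}
\text{class} & \text{public odds} & \text{signals inducing }1 & \text{after }1 & \text{after }0\\\hline
\mathsf X_j & q^j & g,r & \mathsf F & \mathsf W_j\\
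\mathsf W_j & \frac25q^j & r & \mathsf Y_j & \mathsf W_{j+1}\\
\mathsf Y_j & \frac32q^j & \text{all outside }P_{i(j)} & \mathsf F & \mathsf Z_{j-v_{i(j)}}\\
\mathsf Z_j,\ j\ge0 & \frac12q^j & r & \mathsf F & \mathsf Z_{j+1}\\
\mathsf Z_j,\ j<0 & \frac12q^j & g,r & \mathsf X_j & \mathsf E\\
\mathsf F & >\frac{12}7 & \text{all but }z & \mathsf F & \mathsf E\\
\mathsf E & <\frac4{15} & \text{none} & & \mathsf E
\end{array}
\]
To verify the table, note first that indices stay in $[-N,N]$. An index rises by at most one per period, and it falls only from a nonnegative value and by at most $N$. Only two comparisons are close. At $\mathsf Y_j$, signal $m_i$ gives posterior odds $q^{j-u_i+1/2}$, which are below one exactly when $j\ge u_i$. At $\mathsf Z_j$, signal $g$ gives posterior odds $q^jG/2$, which by \eqref{eq:G} are above one if $j<0$ and below one otherwise. In the first five rows, all other comparisons hold with a constant margin.

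The odds on entering $\mathsf F$ from $\mathsf X$, $\mathsf Y$ and $\mathsf Z$ are $2$, $99/38$ and $15/8$, up to $O(\kappa)$, and all exceed $12/7$. The odds on entering $\mathsf E$ are $0$ or $1/5+O(\kappa)$. The other transitions are exact. No agent is indifferent, so play is unique.

We record three consequences. For $j\ge0$, action $0$ at $\mathsf Y_j$ leads to a negative index if and only if $j\in I$. In class $\mathsf F$, a switch has probability $0$ in state $H$ and $1-\beta$ in state $L$. Finally, by \eqref{eq:switch}, $4\V_2=\frac38\cdot\frac9{40}+\frac54\lambda$, so $\V_2>1/50$.

\medskip\noindent\emph{Step 3: proof of part 1.} Call a switch \emph{slow} if it is made at some $\mathsf W_j$, or at some $\mathsf Z_j$ with $j\ge0$. A slow switch requires signal $r$. We split \eqref{eq:switch} according to the number of slow switches among the first $n+1$ actions.

If there is none, agent $n+1$ switches only along the history $1^n0$. This contributes $\frac38(1-\beta)\beta^{n-1}$, whatever $I$ is.

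Suppose there are at least two. In either state, a given agent $t\le N$ makes a slow switch other than the first with probability at most $15\lambda\cdot15\lambda N=225\kappa\lambda$. If no further slow switch occurs, then within three periods the history reaches $\mathsf F$ or a class in which it makes no more switches. So the conditional probability that agent $t+k$ switches, with no slow switch after $t$, is $O(\beta^k)$. Summing over the date $t$ of the last slow switch gives a contribution of $O(\kappa\lambda)$.

If there is exactly one, the history begins with $0^{j+1}1$ for some $j\ge0$. This prefix is in $\mathsf Y_j$, and its probabilities in states $(H,L)$ are $(\frac{15}4\lambda,\frac52\lambda)$ up to factors $1+O(\kappa)$. Its contributions to $4\Delta_n$, each up to an error $O(\kappa\lambda\beta^{n-j})$, are the following.
\begin{itemize}
\item[(a)] The slow switch contributes $\frac54\lambda$ at $n=j+1$.
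\item[(b)] A switch at $\mathsf Y_j$ has probabilities $(\frac{21}{32}\lambda,\frac{21}{16}\lambda)$ and contributes $\frac{21}{32}\lambda$ at $n=j+2$.
\item[(c)] Otherwise the history enters $\mathsf F$, with probability $\frac{19}{16}\lambda$ in state $L$. This contributes $\frac{19}{16}\lambda(1-\beta)\beta^k$ at $n=j+3+k$ for $k\ge0$.
\item[(d)] If and only if $j\in I$, the switch in (b) can be followed by a switch at $\mathsf Z$ that is not slow. It has probability $\frac{63}{128}\lambda$ in each state, so it contributes $0$, and it leads to $\mathsf X$. A switch at $\mathsf X$ contributes $\frac{63}{128}\lambda(\frac58-\frac14)=4\gamma_0\lambda$ at $n=j+4$. Otherwise the history enters $\mathsf F$, with probability $\frac{63}{128}\lambda\cdot\frac38=4\gamma_0\lambda$ in state $L$. This contributes $4\gamma_k\lambda$ at $n=j+4+k$ for $k\ge1$.
\end{itemize}
Summed over $j$, the main terms in (a)--(c) do not depend on $I$ and equal $\frac{99}{32}\lambda+O(\lambda\beta^n)$. The errors sum to $O(\kappa\lambda)$. This proves part 1.

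\medskip\noindent\emph{Step 4: proof of part 2.} Write $u=u_M$. The structure $\pi_{I^-}$ is obtained from $\pi_I$ by merging $m_M$ with $m$. By the table, these two signals induce different actions only at $\mathsf Y_j$ with $j\ge u$. Every class $\mathsf X_j$ that is reached has $j\le0$. So a history in $\mathsf Y_j$ with $j\ge0$ has length at least $j+2$, with equality only for $0^{j+1}1$. The first $\min\{u+2,N\}$ actions therefore have the same law under both structures, in each state.

\medskip\noindent\emph{Step 5: proof of part 3.} We consider only agents $n\le v_M$. Agent $u+3$ faces the same law of histories under both structures and has a finer signal under $\pi_I$. So he is weakly better off under $\pi_I$.

The same argument applies to agent $u+4$ at every history except the two that extend $0^{u+1}1$. Let $x_H$ and $x_L$ be the probabilities of $0^{u+1}1$ in the two states. Abbreviate $Q=Q_{M-1}$, $\rho=\rho_{M-1}$, $c=c_M$ and $\ell=\ell_M$, and let $j=u-v_{M-1}\ge0$. Then $x_H\rho=x_Lq^j/2$ and $x_H\ell<x_L$.

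Under $\pi_{I^-}$ the two histories are in $\mathsf Z_j$ and $\mathsf F$. Under $\pi_I$ they are in $\mathsf Z_{u-v_M}$, which has a negative index, and $\mathsf F$. The probability that one of them occurs and agent $u+4$ then errs, summed over the two states, is respectively
\begin{align*}
e^-&=x_H\rho Q(1-15\lambda)+4\lambda x_LQ+\beta x_L(1-Q),\\
e^{\phantom{-}}&=\tfrac14x_H(\rho Q+\ell c)+\tfrac38x_L(Q+c)+\beta x_L(1-Q-c).
\end{align*}
By \eqref{eq:G}, $0<1-q^jG/2<1-q^{j+1}\le(j+1)(1-q)$. Hence
\begin{align*}
e^--e&=\tfrac25x_Lc-\tfrac14x_H\ell c-x_LQ\big(\tfrac38-4\lambda\big)\big(1-q^jG/2\big)\\
&\ge x_L\big[\tfrac3{20}c-\tfrac38Q(j+1)(1-q)\big].
\end{align*}
The hypothesis of part 3 gives
\[
\rho_M-\rho_{M-1}\ge\tfrac13(v_M-v_{M-1})(1-q)\ge(j+1)(1-q).
\]
Since $\ell_M-\rho_M\le2/5$, we get $c\ge\frac52Q(j+1)(1-q)$, and so $e^-\ge e$. An agent's payoff is $\frac14$ times one minus the sum of his error probabilities in the two states. Thus agent $u+4$ is also weakly better off under $\pi_I$.

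Finally, for $u+4\le n<v_M$, part 1 gives
\[
\Delta_n(\pi_I)-\Delta_n(\pi_{I^-})\ge\gamma_0\lambda-O(\kappa\lambda)\ge\lambda/25,
\]
because $\gamma_0>1/25$. Summing these increments proves part 3.
\end{proof}

\end{document}
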